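# Fair PCA with Random Groups: A Benign Landscape Beyond Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair Principal Component Analysis (FPCA) seeks an $r$-dimensional subspace of $\mathbb R^d$ that maximizes the smallest variance retained by $n$ groups. It is NP-hard, yet local search often solves it, even when semidefinite relaxation (SDR) does not. We prove that the landscape behaves this way for large Gaussian groups, at every rank $r\le d/2$. Let $n_*=r^{4/3}d^{2/3}$. If $n\le d^{-\varepsilon}n_*$, the expected number of local optima tends to one, so with high probability the global optimum is the only local one. The threshold is sharp in expectation: for $d^{\varepsilon}n_*\le n\le d^{-\varepsilon}rd$, this number is at least $\exp(n^3/(50r^2d^2))$. SDR already has a strictly positive gap at $d^\varepsilon\sqrt{n_*}$ groups. The landscape is therefore benign in a wide regime where SDR certifies no solution.

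**Index Terms:** Fairness, PCA, non-convex optimization, SDP, Kac–Rice formula, random matrices.

## I. Introduction

Principal Component Analysis (PCA) is tractable for two reasons. It has no spurious local optima, and it has an exact semidefinite relaxation. Fair PCA replaces the average retained variance by the variance of the worst group [2], [3]. At rank one it is the multicast beamforming problem [4]. With many groups FPCA is NP-hard [3], and both properties can fail. This paper asks which of them fails first on random data.

Most guarantees for FPCA go through SDR. The relaxation is exact for two groups, and in general it has a solution with $O(\sqrt n)$ extra dimensions [3]. Zalcberg and Wiesel [1] proposed sub-gradient descent on a factorized objective instead. They proved that its local minima are global when the targets are exactly orthogonal. Their experiments on Gaussian targets and on grouped data suggested that benign landscapes are much more common, and that local search can succeed where SDR does not. In the orthogonal case, however, the value of SDR is still exact and only its rounding fails.

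Our main contribution is to locate the number of random groups up to which the landscape is benign. Up to factors $d^{\pm\varepsilon}$, the results are as follows.

| Rank | SDR has a gap beyond | Unique local optimum up to |
|---|---|---|
| $r=1$ | $d^{1/3}$ groups | $d^{2/3}$ groups |
| general $r$ | $r^{2/3}d^{1/3}$ groups | $r^{4/3}d^{2/3}$ groups |
| $r\asymp d$ | $d$ groups | $d^2$ groups |

There is no planted signal, no special initialization and no extra dimension. In the last row, the number of groups is almost the dimension of the search space. We also show that the expected number of local optima becomes superpolynomial above the second threshold.

### Notations

We write $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\mathcal P$ for the set of $d\times d$ orthogonal projections of rank $r$. For a symmetric $M$, its positive part is $M_+$, its compression to a subspace $T$ is $M|_T$, and its number of negative eigenvalues is $\operatorname{ind}M$. We abbreviate $M+sI$ to $M+s$.

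A GOE matrix is symmetric with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. The eigenvalues of a $d\times d$ GOE matrix are $\lambda_1>\dots>\lambda_d$.

Limits are taken as $d\to\infty$, uniformly in $r$ and $n$. Positive constants $c,C$ may change from line to line and may depend on the fixed exponents $\varepsilon,\eta\in(0,1/2)$.

## II. Problem formulation

Group $i$ consists of the $b$ columns of $X_i\in\mathbb R^{d\times b}$. With $C_i=X_iX_i^T$, the block problem of [1], [3] and its relaxation are

$$\mathrm{FPCA}=\max_{P\in\mathcal P}\ \min_{i\in[n]}\langle C_i,P\rangle,\qquad \mathrm{SDR}=\max_{0\preceq P\preceq I,\ \operatorname{tr}P=r}\ \min_{i\in[n]}\langle C_i,P\rangle .$$

We denote the number of local maximizers of FPCA by $\mathcal N$. Compactness gives $\mathcal N\ge1$.

We study targets with independent standard Gaussian entries. Replacing $C_i$ by $(C_i-bI)/\sqrt b$ changes neither the local maximizers nor the tightness of SDR. For large $b$, these matrices approach independent GOE matrices. We analyze that limit and return to finite $b$ in Corollary 1.

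## III. Algorithm

The method of [1] applies sub-gradient descent to

$$\text{F-FPCA:}\quad\min_{U\in\mathbb R^{d\times r}}\ \max_{i\in[n]}f_i(U),\qquad f_i(U)=\|X_i-UU^TX_i\|_F^2-\|X_i\|_F^2 .$$

The singular value argument of [1] reduces its landscape to that of FPCA.

**Proposition 1.** *Suppose that $X_iX_i^T\succ0$ for all $i$. If $U$ is a local minimizer of F-FPCA, then $UU^T$ is a local maximizer of FPCA.*

*Proof.* Let $\sigma_l$ and $o_l$ be the singular values and left singular vectors of $U$. Then $f_i(U)=\sum_{l=1}^r(\sigma_l^4-2\sigma_l^2)\|X_i^To_l\|^2$. Moving any $\sigma_l\ne1$ toward one strictly decreases every $f_i$, so $U^TU=I$. On such matrices $f_i(U)=-\langle X_iX_i^T,UU^T\rangle$, and $U\mapsto UU^T$ is an open map onto $\mathcal P$. ∎

**Relation to other landscape results:** Guarantees of Burer–Monteiro type [5] show that a local optimum solves the relaxation, so they cannot apply when SDR has a gap. At smaller ranks, Grothendieck-type inequalities give approximate optimality for Max-Cut and synchronization [6]. For GOE data, exactness of SDR with a fixed number of quadratic constraints is proved in [7], and the rank of the Max-Cut relaxation is determined in [8].

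We count local optima with the Kac–Rice formula, following work on spin glasses and topology trivialization [9]–[11]. In those models the Hessian is a shifted GOE matrix. Ours is a Kronecker difference of two GOE matrices, compressed to a random subspace. Its expected determinant is needed to within a factor $1+o(1)$, and most of the paper is devoted to this estimate.

## IV. Analysis - the Gaussian case

Define

$$N=r(d-r),\qquad \delta=r^{-1/3}d^{-1/6},\qquad n_*=(r\sqrt d\,\delta)^2=r^{4/3}d^{2/3}.$$

Here $N$ is the dimension of $\mathcal P$, and $\delta$ is the typical size of $\lambda_r-\lambda_{r+1}$. We use two assumptions.

- **A1:** $C_1,\dots,C_n$ are independent GOE matrices, and $1\le r\le d/2$.
- **A2:** $n\le d^{-\varepsilon}n_*$.

Note that $n_*\le rd\le2N$ and $r\delta^2\le1$.

**Theorem 1.** *Under A1–A2, $\mathbb E\mathcal N\to1$. In particular, with probability tending to one, the global maximizer of FPCA is its only local maximizer.*

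*Proof.* We first introduce an equality constrained problem. For independent GOE matrices $W,G_1,\dots,G_m$, consider

$$\max_{P\in\mathcal P}\ \langle W,P\rangle\quad\text{s.t.}\quad\langle G_j,P\rangle=0,\ \ j\in[m].\tag{1}$$

For $y\in\mathbb R^m$, put $\rho=\sqrt{1+\|y\|^2}$ and $H=(W+\sum_jy_jG_j)/\rho$. We call $(P,y)$ a *critical pair* if $P$ is feasible and commutes with $H$. Then $H=A\oplus B$ on the range and kernel of $P$. Set

$$a=\operatorname{tr}A/r,\qquad L:V\mapsto VA-BV\quad(V\in\mathbb R^{(d-r)\times r}).$$

The $N$ eigenvalues of $L$ are the differences between those of $A$ and those of $B$. Also, $\langle W,P\rangle=\rho ra$.

A critical pair is *stable* if $L\succeq0$ on the tangent space of the constraints. This is the second order necessary condition for (1). Let $\nu_m$ be the expected number of stable pairs, and $\nu_m^-$ the expected number of those with $a\le\sqrt d/2$.

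To express these numbers, let $A_0$ be the traceless part of an $r\times r$ GOE matrix, $B$ a GOE matrix of size $d-r$, and $\Gamma$ an $N\times m$ standard Gaussian matrix, all independent. Let $L_0V=VA_0-BV$, and let $\varphi$ be the $N(0,2/r)$ density. With $T=\ker\Gamma^T$, define

$$D(M)=\det(\Gamma^T\Gamma)\det(M|_T),\qquad D_+(M)=D(M)\,\mathbf 1\{M|_T\succeq0\}.$$

The argument rests on three lemmas, which are proved in the appendices.

**Lemma 1.** *There is $\kappa=\kappa(r,d)$ such that, for $m<N$, the expected number of stable pairs with $a\in J$ is*

$$\kappa\int_Jh_m(a)\,\mathbb ED_+(a+L_0)\,da.\tag{2}$$

*Here $h_0=\varphi$, $0\le h_m\le3\varphi$, and*

$$h_m(a)=\int_0^\infty\frac{v^{m-1}}{(m-1)!}\,\varphi(a+v)\,dv\qquad(a>0,\ m\ge1).\tag{3}$$

*Moreover, for every nonnegative function $F$ of two spectra,*

$$\kappa\int\varphi(a)\,\mathbb E\big[|\det(a+L_0)|\,F(a+A_0,B)\big]da=\mathbb E\sum_{|I|=r}F(\lambda_I,\lambda_{I^c}).\tag{4}$$

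For $L$ with eigenvalues $\ell_i$, define the regularized determinant

$$\Psi_\tau(L)=\prod_i\big((\ell_i)_+^2+\tau^2\big)^{1/2}.$$

Let $\mu_\tau$ be the measure $\kappa\,\varphi(a)\Psi_\tau(a+L_0)\,da\,d\mathbb P(A_0,B)$, and let $Z(\tau)$ be its total mass. By (4), $Z(0)=1$. Under $\mu_0$, the spectra of $a+A_0$ and $B$ are distributed as $(\lambda_i)_{i\le r}$ and $(\lambda_j)_{j>r}$.

**Lemma 2.** *For fixed $\eta$ and large $d$:*

1. *$Z(\tau)\le\exp\big(d^\eta(1+\tau^2/\delta^2)\big)$ for all $\tau\ge0$;*
2. *$Z(d^{-\eta}\delta)=1+o(1)$;*
3. *$\mu_\delta\{a\le\sqrt d/2\}\le e^{-cN}$.*

**Lemma 3.** *Uniformly in $m\le d^{-\varepsilon}n_*$, we have $\nu_m^-\le e^{-cN}$ and $\nu_m\le1+o(1)$.*

Intuitively, $m$ constraints shift $L$ by $u\approx m/(r\sqrt d)$. The SDR certificate $L\succeq0$ is lost once $u\gg\delta$. On the tangent space, however, the compression offsets this shift. Only a fluctuation of size $u/\sqrt m$ remains, and it is smaller than $\delta$ as long as $m\ll n_*$.

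Now let $P$ be a local maximizer of FPCA. Let $S$ be the set of groups attaining the minimum, with $|S|=m+1$. An orthogonal change of coordinates in $\mathbb R^S$ turns $(C_i)_{i\in S}$ into $W=|S|^{-1/2}\sum_{i\in S}C_i$ and $m$ contrasts $G_j$. These are independent GOE matrices, and $P$ is a local maximizer of (1). By Sard's theorem the constraints of (1) are almost surely regular, so $P$ belongs to a stable pair.

If this pair has $a>\sqrt d/2$, the common value of the groups in $S$ is at least $r\sqrt d/(2\sqrt n)$. Every other group must exceed this value. The stable pairs depend only on $(C_i)_{i\in S}$. Given these matrices, the values $\langle C_i,P\rangle$, $i\notin S$, are independent $N(0,2r)$ variables. Each is large enough with probability at most $q=e^{-rd/(16n)}$, and $nq\to0$ by A2. Summing over $S$ gives

$$\mathbb E\mathcal N\le(1+q)^n\max_{m<n}\nu_m+2^n\max_{m<n}\nu_m^-\le1+o(1).$$

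Finally, $\mathbb P(\mathcal N\ge2)\le\mathbb E\mathcal N-1$. ∎

The proof uses only first and second order necessary conditions. Hence, with high probability, any method that converges to a point satisfying them finds the global optimum.

The next result shows that the exponents in $n_*$ cannot be improved in the first assertion of Theorem 1.

**Theorem 2.** *Under A1, if $d^\varepsilon n_*\le n\le d^{-\varepsilon}rd$ and $d$ is large, then*

$$\mathbb E\mathcal N\ge\exp\Big(\frac{n^3}{50\,r^2d^2}\Big).$$

*Proof.* See Appendix D. ∎

Formula (2) also shows that tightness of SDR does not explain Theorem 1.

**Proposition 2.** *Under A1–A2, if $n\ge d^\varepsilon\sqrt{n_*}$, then $\mathrm{SDR}>\mathrm{FPCA}$ with probability tending to one.*

*Proof.* See Appendix E. ∎

We close the section by returning to finite groups and the factorized objective.

**Corollary 1.** *Let $X_1,\dots,X_n$ have independent $N(0,1)$ entries, with $b\ge d^{10}$, $r\le d/2$ and $n\le d^{-\varepsilon}n_*$. With probability tending to one, $UU^T$ is the global maximizer of FPCA for every local minimizer $U$ of F-FPCA. If also $n\ge d^\varepsilon\sqrt{n_*}$, then $\mathrm{SDR}>\mathrm{FPCA}$ with probability tending to one.*

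*Proof.* See Appendix F. ∎

## V. Conclusion

For large Gaussian groups, FPCA has a unique local optimum up to nearly $r^{4/3}d^{2/3}$ groups. SDR fails once the number of groups passes roughly the square root of this number.

Three questions remain open. Theorem 2 concerns the expectation, and it does not show that a typical instance above the threshold has spurious optima. We give no convergence rate for sub-gradient descent. Finally, the proof does not cover single-vector groups, $b=1$. If the same threshold holds there, then for $n\asymp d$ the landscape becomes benign at rank about $n^{1/4}$. This would agree with the small ranks observed in [1].

## Appendix A: Proof of Lemma 1

Parametrize $\mathcal P$ near $\operatorname{diag}(I_r,0)$ by the projection $P(V)$ onto the graph of $V$. If $H$ has diagonal blocks $A,B$ and lower left block $H_{21}$, then

$$\langle H,P(V)\rangle=\operatorname{tr}A+2\langle H_{21},V\rangle-\langle V,VA-BV\rangle+O(\|V\|^3).$$

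Critical pairs are the zeros of the field $\big(\nabla_P\langle\rho H,P\rangle/2,\ (\langle G_j,P\rangle/2)_j\big)$ on $\mathcal P\times\mathbb R^m$. This smooth Gaussian field has a nondegenerate law at every point. By the Kac–Rice formula [12, Ch. 6], a weighted count of its zeros has expectation

$$\int(\text{density of the field at }0)\cdot\mathbb E\big[\text{weight}\cdot|\text{Jacobian}|\ \big|\ \text{field}=0\big].$$

By orthogonal invariance we may evaluate the integrand at $P=\operatorname{diag}(I_r,0)$.

The density at zero is $(2\pi)^{-N/2}\rho^{-N}(\pi r)^{-m/2}$. Let $\tilde\Gamma$ have columns $(G_j)_{21}$, and let $T=\ker\tilde\Gamma^T$. The absolute Jacobian is

$$\left|\det\begin{pmatrix}-\rho L&\tilde\Gamma\\ \tilde\Gamma^T&0\end{pmatrix}\right|=\rho^{N-m}\det(\tilde\Gamma^T\tilde\Gamma)\,|\det(L|_T)|.$$

Given $H_{21}=0$, the matrix $\tilde\Gamma$ is distributed as $\Gamma(I-yy^T/\rho^2)^{1/2}$. Thus $T=\ker\Gamma^T$ and $\det(\tilde\Gamma^T\tilde\Gamma)=\rho^{-2}\det(\Gamma^T\Gamma)$.

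The diagonal blocks are independent of $\tilde\Gamma$. The conditions $\langle G_j,P\rangle=0$ affect only $\operatorname{tr}A$. They give $L=a+L_0$, where $a$ has density $\rho\varphi(\rho a)$.

With $\kappa=\operatorname{vol}(\mathcal P)(2\pi)^{-N/2}$, critical pairs therefore have intensity

$$\kappa\,(\pi r)^{-m/2}\rho^{-m-1}\varphi(\rho a)\,|D(a+L_0)|\ dy\,da\,d\mathbb P(A_0,B,\Gamma).\tag{5}$$

This proves (2) with $h_m(a)=(\pi r)^{-m/2}\int\rho^{-m-1}\varphi(\rho a)\,dy$. For $m=0$ the critical points are the spectral projections of $W$, which gives (4).

For $p\ge0$ we have

$$\int_{\mathbb R^m}\rho^{-m-1-p}\,dy=\pi^{m/2}\,\frac{\Gamma_{\!E}(\frac{p+1}2)}{\Gamma_{\!E}(\frac{m+p+1}2)},$$

where $\Gamma_{\!E}$ is Euler's gamma function. Taking $p=0$ and using $\varphi(\rho a)\le\varphi(a)$ gives $h_m\le3\varphi$. For $p>0$, the duplication formula gives

$$\frac1{\Gamma_{\!E}(p)}\int_0^\infty a^{p-1}h_m(a)\,da=\frac{c_r\,r^{-(m+p)/2}}{\Gamma_{\!E}(\frac{m+p+1}2)},$$

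with $c_r$ depending only on $r$. The right side depends on $m$ and $p$ only through $m+p$. It therefore equals $\Gamma_{\!E}(m+p)^{-1}\int_0^\infty a^{m+p-1}\varphi(a)\,da$. The right side of (3) has the same transform, by the beta integral. Uniqueness of the Mellin transform proves (3). ∎

## Appendix B: Proof of Lemma 2

We first show that GOE eigenvalues are very unlikely to be crowded.

**Lemma 4.** *For large $d$ and all $i<j$ with $l=j-i\ge d^\eta$,*

$$\mathbb P\big(\lambda_i-\lambda_j\le d^{-\eta}\,l\,j^{-1/3}d^{-1/6}\big)\le e^{-cl^2\log d}.$$

*Proof.* Let $s=d^{-\eta}lj^{-1/3}d^{-1/6}$ and $x=\min\{\sqrt d,\ d^{\eta/2}j^{2/3}d^{-1/6}\}$.

*Location of $\lambda_j$.* Suppose that $x<\sqrt d$. The GOE spectrum is that of a symmetric tridiagonal matrix with independent entries, $N(0,2)$ on the diagonal and $\chi_{d-1},\dots,\chi_1$ next to it [13].

Take its first $2j$ index blocks of length $M=\lfloor c_0x\sqrt d/j\rfloor$, with $c_0$ small. On each block place the unit vector $(\sqrt{2/M}\sin(\pi k/M))_{k=1}^M$. Its last entry vanishes, so the matrix is diagonal on the span of these $2j$ vectors.

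Their Rayleigh quotients are independent. Each has mean at least

$$2\cos(\pi/M)\sqrt{d-2jM-1}\ge2\sqrt d-x/2,$$

and each is a $\sqrt{12/M}$-Lipschitz function of standard Gaussians. If $\lambda_j<2\sqrt d-x$, more than $j$ of them are below $2\sqrt d-x$. This has probability at most $4^je^{-jMx^2/96}\le\exp(-cd^{3\eta/2}j^2)$.

In all cases the spectrum lies in $[-d^2,d^2]$, except with probability $e^{-cd^4}$. By a union bound over at most $d^4$ intervals, it suffices to bound the probability of $l+1$ eigenvalues in a fixed interval $J=[E-s,E+s]$. When $x<\sqrt d$, we may assume $E\ge2\sqrt d-x$.

*Reduction to Hermite functions.* Superimpose independent GOE spectra of sizes $d$ and $d+1$. The even-numbered points form the Gaussian unitary ensemble of size $d$ with weight $e^{-t^2/2}$ [14]. On our event, that ensemble has at least $2p$ points in $J$, where $p=\lfloor l/4\rfloor$.

Its number of points in $J$ is a sum of independent Bernoulli variables [15]. Their means $s_1\ge s_2\ge\cdots$ are the eigenvalues of $(\int_J\psi_k\psi_{k'})_{k,k'<d}$, where $\psi_0,\psi_1,\dots$ are the orthonormal Hermite functions. The probability is therefore at most $d^{2p}s_{p+1}^{\,p}$.

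*The bound on $s_{p+1}$.* Apply Mehler's formula to $\sum_kq^k\psi_k(\zeta)\psi_k(\bar\zeta)$ with $q=\frac{1-\theta}{1+\theta}$ and $0<\theta\le\frac12$. Since $q^{-d}\le e^{2d\theta+d\theta^3}$,

$$\sum_{k<d}|\psi_k(\zeta)|^2\le\theta^{-1/2}\exp\Big(\theta\big(2d-\tfrac12(\operatorname{Re}\zeta)^2\big)+d\theta^3+\frac{(\operatorname{Im}\zeta)^2}{2\theta}\Big).$$

Choose $\theta=l/(2x\sqrt d)$ and $R=lx^{-1/2}d^{-1/4}$. We have $x\sqrt d\ge l$ and $x^3\sqrt d\ge l^2$, so $\theta\le\frac12$ and $R\le x$. On the disc $|\zeta-E|\le R$ we have $2d-\frac12(\operatorname{Re}\zeta)^2\le4x\sqrt d$. Hence the sum is at most $\sqrt{2d}\,e^{4l}$ there.

Let $f$ be a unit vector in the span of $\psi_0,\dots,\psi_{d-1}$ that vanishes to order $p$ at $E$. The Schwarz lemma gives $|f|^2\le(s/R)^{2p}\sqrt{2d}\,e^{4l}$ on $J$, and $s/R\le d^{-3\eta/4}$. The vanishing imposes $p$ linear conditions. By the min-max principle, $s_{p+1}\le e^{-cl\log d}$, which proves the lemma. ∎

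We now prove the three parts of Lemma 2.

**Reduction to the GOE spectrum.** There is an absolute constant $C_0$ such that, for all real $x$,

$$\tfrac12\log(x_+^2+1)\le\frac12\int_{-1}^1\Big(\log|x+t|+\frac{C_0}{1+(x+t)^2}-3\cdot\mathbf 1\{x+t<0\}\Big)dt.$$

For $x\ge2$ the logarithmic terms differ by $O(x^{-2})$. For $x\le-e^3-1$ the integrand is nonnegative. On the remaining compact interval it suffices to take $C_0$ large.

Apply this inequality to each $\ell_i/\tau$. Note also that $\log\varphi(a)$ exceeds its average over $[a-\tau,a+\tau]$ by $r\tau^2/12$. Jensen's inequality in the shift, followed by (4), gives for every $a_1\le\infty$

$$\mu_\tau\{a\le a_1\}\le e^{r\tau^2}\,\mathbb E\sum_{|I|=r}e^{C_0\mathcal E_I-3\operatorname{inv}I}\,\mathbf 1\{a_I\le a_1+\tau\}.\tag{6}$$

Here $a_I$ is the mean of $\lambda_I$, $\operatorname{inv}I=\#\{(i,j):i\in I,\ j\notin I,\ i>j\}$, and

$$\mathcal E_I=\sum_{i\in I,\,j\notin I}K_{ij},\qquad K_{ij}=\frac{\tau^2}{\tau^2+(\lambda_i-\lambda_j)^2}.$$

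Sets with $\operatorname{inv}I=k$ correspond injectively to partitions of $k$, so there are at most $2^k$ of them. In particular, $\sum_Ie^{-2\operatorname{inv}I}\le2$.

**Part 1.** Let $X=\max_I(C_0\mathcal E_I-\operatorname{inv}I)\ge0$. We claim that

$$\mathbb Ee^{2X}\le\exp(Cd^{2\eta}\tau^2/\delta^2)\qquad(\tau\ge\delta).\tag{7}$$

Since $Z$ is increasing, $r\le\delta^{-2}$ and $\eta$ is arbitrary, (6) and (7) imply part 1.

For $k\ge1$, put $k_j=k(1+\frac j{r+k})^{1/3}$. Call the spectrum *$k$-regular* if

$$\lambda_i-\lambda_j\ge\tau\log d\cdot(j-i)/k_j\quad\text{whenever }j-i\ge k_j.$$

Every spectrum is $k$-regular for $k\ge d$. Let $k_*$ solve $k=d^\eta(\tau/\delta)(1+k/r)^{1/3}$. For $k\ge k_*$ we have $k\ge d^\eta$ and $k_j\ge d^\eta\tau j^{1/3}d^{1/6}$. Lemma 4, with exponent $\eta/2$, shows that $k$-regularity fails with probability at most $e^{-ck^2\log d}$.

Next we show that a $k$-regular spectrum satisfies

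$$X\le Ck\min(k,r).\tag{8}$$

For $i<j$ we have $K_{ij}\le\min\{1,k_j^2/(j-i)^2\}$. If $j-i\ge k_j$, the second bound improves by a factor $\log^2d$.

Consider first $I=[r]$. At most $\min(l,r)$ pairs $i\le r<j$ have $j-i=l$. For $j\le2(r+k)$ we have $k_j\le2k$, so these pairs contribute at most

$$2k\min(2k,r)+\sum_{2k\le l\le d}\frac{4k^2\min(l,r)}{l^2\log^2d}\le Ck\min(k,r).$$

The other pairs contribute at most $Crk^2(r+k)^{-2/3}\sum_{j>2(r+k)}j^{-4/3}\le Crk^2/(r+k)$. Thus $\mathcal E_{[r]}\le Ck\min(k,r)$.

For general $I$, use $k_i\le k_j+k^{2/3}|i-j|^{1/3}$. It gives $K_{ij}\le4(k_j/|i-j|)^{4/3}$ whenever $|i-j|\ge k_j$, and hence $\sum_iK_{ij}\le Ck_j$. Since $\operatorname{inv}I=\sum_{j\in I\triangle[r]}|j-r-\frac12|$,

$$C_0\mathcal E_I-\operatorname{inv}I\le C_0\mathcal E_{[r]}+\sum_{j\in I\triangle[r]}\big(Ck_j-|j-r-\tfrac12|\big).$$

The sum has at most $2r$ terms. Because $k_j\le2k+k^{2/3}|j-r|^{1/3}$, each term is at most $C'k-|j-r|/2$. This proves (8).

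Decomposing by the first regular value in $k_*,k_*+1,\dots$ gives

$$\mathbb Ee^{2X}\le e^{Ck_*\min(k_*,r)}+\sum_{k\ge k_*}e^{C(k+1)^2-ck^2\log d}.$$

The last sum is $o(1)$. The equation for $k_*$ gives $k_*^2\min(k_*,r)\le2\,(d^\eta\tau/\delta)^3$. Hence $k_*\min(k_*,r)\le2d^{2\eta}\tau^2/\delta^2$, and (7) follows.

**Part 2.** Put $\tau=d^{-\eta}\delta$, $\tau'=d^{-\eta/2}\delta$ and $k=d^{\eta/8}$. For the eigenvalues $\ell_i$ of $L=a+L_0$, define

$$\mathcal F=\sum_i\frac{\delta^2}{\delta^2+(\ell_i)_+^2}.$$

We split $\mu_\tau$ into three regions.

*(a) The region $\mathcal F>k$.* We have $\Psi_\tau\le\Psi_\delta e^{-\mathcal F/3}$. By part 1, this region has mass at most $e^{-k/3}Z(\delta)=o(1)$.

*(b) The region $\mathcal F\le k$, $\min_i|\ell_i|\le\tau'$.* Fix $L_0$, let $f(a)=\varphi(a)\Psi_\tau(a+L_0)$, and put $K=k\log^2d$. We claim that

$$f(a)\le\frac{e^2K}{\delta}\int_{\mathbb R}f\qquad\text{whenever }\mathcal F\le k.\tag{9}$$

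At most $5k$ eigenvalues satisfy $\ell_i\le2\delta$. Write $f(a+t)=g(t)e^{U(t)}$, where $g$ is the product of their factors in $\Psi_\tau$. Then $g$ is nondecreasing and $g(-\delta)\ge(\tau/3\delta)^{5k}g(0)$. On $[-\delta,\delta]$,

$$|U''|\le r/2+\sum_{\ell_i>2\delta}4/\ell_i^2\le6k/\delta^2.$$

If $U'(0)\ge-K/\delta$, then $f(a+t)\ge e^{-2}f(a)$ on $[0,\delta/K]$. Otherwise $U(t)-U(0)\ge K/2-3k$ on $[-\delta,-\delta/2]$, and so $f(a+t)\ge f(a)$ there. Both cases give (9).

An eigenvalue with $|\ell_i|\le\tau'$ is among the $5k$ smallest, and their order does not depend on $a$. The values of $a$ in this region therefore have Lebesgue measure at most $10k\tau'$. By (9), the region has mass at most $CkK(\tau'/\delta)Z(\tau)=o(1)Z(\tau)$.

*(c) The region $\mathcal F\le k$, $\min_i|\ell_i|>\tau'$.* Here

$$\frac{\Psi_\tau(L)}{|\det L|}\le\Big(\frac\tau{\tau'}\Big)^{\operatorname{ind}L}\exp\sum_{\ell_i>\tau'}\frac{\tau^2}{2\ell_i^2}\le\Big(\frac\tau{\tau'}\Big)^{\operatorname{ind}L}e^{k\tau^2/\tau'^2}.$$

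By (4), this region has mass at most $e^{o(1)}\sum_{j\ge0}(2\tau/\tau')^j=1+o(1)$.

Together, these bounds give $Z(\tau)\le1+o(1)+o(1)Z(\tau)$. Since $1\le Z(\tau)<\infty$, part 2 follows.

**Part 3.** Let $\gamma:[0,1]\to[-2,2]$ be the decreasing quantile function of the semicircle law. It is Hölder continuous with exponent $2/3$, and its mean on $[0,\frac12]$ is $8/(3\pi)>0.8$. The semicircle law and the convergence of the extreme eigenvalues give $\mathbb E\lambda_j=(\gamma(j/d)+o(1))\sqrt d$, uniformly in $j$.

For $I=\{j_1<\dots<j_r\}$ we have $\operatorname{inv}I=\sum_i(j_i-i)$. If $\operatorname{inv}I\le c_1rd$ with $c_1$ small, Jensen's inequality therefore gives $\mathbb Ea_I\ge\frac34\sqrt d$. Since $a_I$ is a $\sqrt{2/r}$-Lipschitz function of standard Gaussians, $\mathbb P(a_I\le\sqrt d/2+\delta)\le e^{-crd}$.

The remaining sets have total weight $\sum e^{-2\operatorname{inv}I}\le e^{-crd}$. Part 3 now follows from (6) with $\tau=\delta$, the Cauchy–Schwarz inequality and (7). ∎

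## Appendix C: Proof of Lemma 3

We need the first two moments of $D$.

**Lemma 5.** *Let $M$ be a fixed symmetric matrix, and write $p(\zeta)=\det(M+\zeta)=\sum_jc_j\zeta^j$. Then $\mathbb ED(M)=m!\,c_m$, and*

$$\mathbb ED(M)^2=\frac{m!(m+2)!}{12}\big(6c_m^2-8c_{m-1}c_{m+1}+2c_{m-2}c_{m+2}\big).$$

*Proof.* We may assume that $M$ is diagonal. By the Cauchy–Binet formula and the identity for complementary minors,

$$D(M)=\sum_{|S|=m}\det(\Gamma_S)^2\prod_{i\notin S}M_{ii},$$

where $\Gamma_S$ consists of the rows in $S$. This gives the mean.

Suppose that $|S\setminus S'|=k$. Apply Gram–Schmidt to the rows, starting with the common ones. This gives

$$\mathbb E\det(\Gamma_S)^2\det(\Gamma_{S'})^2=k!^2\prod_{i=k+1}^mi(i+2)=\frac{m!(m+2)!}{(k+1)(k+2)}.$$

The monomial associated with $(S,S')$ is determined by $S\cap S'$ and $S\cup S'$. It arises from $\binom{2k}k$ pairs, and it appears $\binom{2k}{k-i}$ times in $c_{m-i}c_{m+i}$. The lemma follows from

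$$6\binom{2k}k-8\binom{2k}{k-1}+2\binom{2k}{k-2}=\frac{12}{(k+1)(k+2)}\binom{2k}k.\qquad∎$$

Below, $\mathbb E_\Gamma$ denotes expectation over $\Gamma$ alone. We use repeatedly that $D_+$ is monotone in the semidefinite order.

**Small $a$.** By Lemma 5, $\mathbb E_\Gamma D_+(L)\le\mathbb E_\Gamma D(L_+)\le(N/\delta)^m\Psi_\delta(L)$. Lemma 1 and part 3 of Lemma 2 give $\nu_m^-\le3(N/\delta)^me^{-cN}$. Since $m\log d=o(N)$, the first assertion follows.

**Large $a$.** Let $m\ge1$ and $a>\sqrt d/2$. Define $z>a$ and $u$ by

$$a=z-u,\qquad u=\frac{2m}{rz}\le\frac{4m}{r\sqrt d}.$$

Then $da/dz=1+o(1)$. Concavity of $\log\varphi$ gives $\varphi(a+v)\le\varphi(z)e^{m-mv/u}$. By (3),

$$h_m(a)\le\varphi(z)\,(eu/m)^m.\tag{10}$$

Put $L=z+L_0$ and $M=L_+-u$. Then $D_+(a+L_0)\le|D(M)|$. The bracket in Lemma 5 equals

$$\frac1{(2\pi i)^2}\oint\!\!\oint p(\zeta_1)p(\zeta_2)\frac{(\zeta_1-\zeta_2)^4}{(\zeta_1\zeta_2)^{m+3}}\,d\zeta_1d\zeta_2 .$$

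Take $\zeta=u\omega$, where $\omega$ runs along the segment from $1-i$ to $1+i$ and returns counterclockwise along the circle $|\omega|=\sqrt2$. On this contour $\operatorname{Re}\omega\le1$, so $|p(u\omega)|\le\Psi_{u|\omega-1|}(L)$. Therefore

$$\Big(\frac{eu}m\Big)^{2m}\mathbb E_\Gamma D(M)^2\le\iint\Psi_{u|\omega_1-1|}(L)\,\Psi_{u|\omega_2-1|}(L)\,d\Pi_m,\tag{11}$$

where

$$d\Pi_m=\Big(\frac em\Big)^{2m}\frac{m!(m+2)!}{48\pi^2}\,\frac{|\omega_1-\omega_2|^4}{|\omega_1\omega_2|^{m+3}}\,|d\omega_1||d\omega_2|.$$

By Stirling's formula, the prefactor is asymptotic to $m^3/(24\pi)$. On the contour, $\log|\omega|\ge c|\omega-1|^2$. Hence $\Pi_m\le C\pi_m\otimes\pi_m$, where the measure

$$d\pi_m=\sqrt m\,e^{-c\xi^2}|d\omega|,\qquad\xi=\sqrt m\,|\omega-1|,$$

has bounded mass. Substituting $\omega_j=1+is_j/\sqrt m$ shows that the total mass $|\Pi_m|$ converges, as $m\to\infty$, to

$$\frac1{24\pi}\iint(s_1-s_2)^4e^{-(s_1^2+s_2^2)/2}\,ds_1ds_2=1.$$

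Write each factor in (11) as $\Psi_0$ plus a nonnegative excess, and expand. The square root of the right side is then at most

$$|\Pi_m|^{1/2}\,\Psi_0(L)+C\int\big(\Psi_{u|\omega-1|}(L)-\Psi_0(L)\big)\,d\pi_m.$$

Moreover, $u|\omega-1|\le4\delta\xi\sqrt{m/n_*}\le4d^{-\varepsilon/2}\delta\xi$. Insert these bounds and (10) into (2), and integrate over $z$ and $L_0$. We obtain

$$\nu_m-\nu_m^-\le(1+o(1))\Big[|\Pi_m|^{1/2}+C\int\big(Z(4d^{-\varepsilon/2}\delta\xi)-1\big)\,d\pi_m\Big].$$

For $\xi\le d^{\varepsilon/4}$, the integrand is $o(1)$ by part 2 of Lemma 2. For larger $\xi$, it is at most $e^{o(\xi^2)}$ by part 1 with $\eta=\varepsilon/4$. The integral is therefore $o(1)$. This proves the lemma for $m\ge\log d$.

**Small $m$.** Let $q_m(a)=\mathbb ED_+(a+L_0)$. If $M|_T\succ0$, adding a column $g$ to $\Gamma$ multiplies $D(M)$ by $g_T^T(M|_T)^{-1}g_T$, where $g_T$ is the projection of $g$ onto $T$. This factor has mean $\operatorname{tr}(M|_T)^{-1}$. Hence $q_{m+1}\ge q_m'$ almost everywhere.

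By (3), $h_{m+1}'=-h_m$ on $(0,\infty)$, and $h_{m+1}\le h_m$ on $[2,\infty)$. Integration by parts gives, for $x\ge2$,

$$\nu_{m+1}\ge\kappa\int_x^\infty h_mq_m-\kappa\,h_m(x)q_m(x).$$

Averaging over $x\in[\sqrt d/2-1,\sqrt d/2]$ yields $\nu_{m+1}\ge\nu_m-2\nu_m^-$. Thus $\nu_m\le\nu_{\lceil\log d\rceil}+o(1)$ for $m<\log d$. ∎

## Appendix D: Proof of Theorem 2

Put $m=n-1$, and form $W$ and the $G_j$ from all $n$ groups.

**From stable pairs to local maximizers.** We have $\rho H=\sum_iw_iC_i$ with $w=n^{-1/2}\mathbf 1+Oy$, where $O$ has orthonormal columns. If $w>0$ and $L|_T\succ0$, the second order sufficient conditions make $P$ a strict local maximizer of FPCA. Almost surely, $P$ determines $y$.

In (5), the conditional density of $y$ is proportional to $\rho^{-m-1}e^{-ra^2\|y\|^2/4}$. Since $\rho^{-m-1}$ is radially decreasing, $y$ can be realized as an $N(0,\frac2{ra^2}I)$ vector times a random factor in $[0,1]$. For $a\ge\sqrt d$, the condition $w>0$ thus fails with probability at most $2ne^{-rd/(4n)}=o(1)$. Consequently

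$$\mathbb E\mathcal N\ge\frac\kappa2\int_{\sqrt d}^\infty h_m(a)\,\mathbb ED_+(a+L_0)\,da.\tag{12}$$

**Spectral estimates.** We use eigenvalue rigidity [16, Thm. 2.2]. For fixed $\eta$, the following holds outside an event whose probability is smaller than any power of $d$. For all $j$,

$$|\lambda_j-\sqrt d\,\gamma(j/d)|\le d^{\eta-1/6}\min(j,d+1-j)^{-1/3},$$

and the eigenvalue counting function is within $d^\eta$ of its semicircle approximation.

Define

$$t=\frac{4m^2}{9r^2d^{3/2}},\qquad K=rd^{1/4}t^{3/2}=\frac{8m^3}{27r^2d^2}.$$

The range of $n$ gives $cd^{2\varepsilon}r\delta\le t\le d^{-2\varepsilon}\sqrt d$ and $K\ge cr^2d^{3\varepsilon}$.

Draw $(z,A_0,B)$ from $\mu_0$, and restrict to the rigidity event with $\eta=\varepsilon$. The top $r$ eigenvalues equal $2\sqrt d+o(t)$. For $x=2\sqrt d+s$ with $s\asymp t$, integration against the counting function gives

$$\sum_{j>r}\frac1{x-\lambda_j}=\frac{x-\sqrt{x^2-4d}}2+O\Big(\frac{r+d^\varepsilon}t\Big)=\frac x2-(1+o(1))\,d^{1/4}\sqrt s.$$

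In the same way, $\sum_{j>r}(x-\lambda_j)^{-2}\sim d^{1/4}/(2\sqrt s)$. Let $L=z+L_0$ and $M=L+t\succeq t$. For fixed $\sigma\in(0,1]$, we get

$$\operatorname{tr}(L+\sigma t)^{-1}-\frac{r(z+\sigma t)}2\sim-\frac{\sqrt\sigma K}t,\qquad\operatorname{tr}M^{-2}\sim\frac K{2t^2}.\tag{13}$$

The first expression is the derivative of the concave function $s\mapsto\log[\varphi(z+s)\det(L+s)]$ at $s=\sigma t$. Riemann sums with right endpoints give

$$\varphi(z+t)\det M\ge e^{-(2/3+o(1))K}\varphi(z)\det L.\tag{14}$$

Put $u=m/\operatorname{tr}M^{-1}\sim m/(r\sqrt d)$ and $a=z+t-u$. Then $a\ge\sqrt d$ and $a+L_0=M-u$. The eigenvalues $x_k$ of $uM^{-1}$ satisfy

$$\sum_kx_k=m,\qquad\sum_kx_k^2\sim\frac{3m}4,\qquad\max_kx_k\le\frac ut\sim\sqrt{\frac{3m}{2K}}.\tag{15}$$

**The determinant.** The coefficients in Lemma 5 for the matrix $M-u$ are

$$c_j=\frac{\det M}{2\pi u^j}\int_{-\pi}^\pi e^{-ij\alpha}\prod_k\big(1+x_k(e^{i\alpha}-1)\big)\,d\alpha.$$

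Let $s_0^2=\sum_kx_k(1-x_k)\sim m/4$. The identity $|1+x(e^{i\alpha}-1)|^2=1-2x(1-x)(1-\cos\alpha)$ bounds the modulus of the integrand by $e^{-s_0^2(1-\cos\alpha)}$.

For $j=m$ and $\alpha=s/s_0$, the integrand converges to $e^{-s^2/2}$ by (15). Dominated convergence and Lemma 5 give, with $Q=m!\,u^{-m}\det M$,

$$\mathbb E_\Gamma D(M-u)\ge cQ/\sqrt m,\qquad\mathbb E_\Gamma D(M-u)^2\le Cm^2Q^2.$$

**Positivity.** Let $\mathcal S=\{v:\|v\|=1,\ v^TMv\le u\}$, and let $\omega=\mathbb E\max_{v\in\mathcal S}g^Tv$ for a standard Gaussian vector $g$. Gordon's theorem [17] states that $\mathbb E\min_{v\in\mathcal S}\|\Gamma^Tv\|\ge\mathbb E\chi_m-\omega$.

Apply the Cauchy–Schwarz inequality with the matrix $M-t/10$, and then use (15):

$$\omega^2\le\Big(u-\frac t{10}\Big)\operatorname{tr}\Big(M-\frac t{10}\Big)^{-1}\le\Big(1-\frac t{10u}\Big)\Big(m+\frac t{9u}\sum_kx_k^2\Big)\le m\Big(1-\frac t{70u}\Big).$$

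Thus $\mathbb E\chi_m-\omega\ge c\sqrt K$. By Gaussian concentration, $T$ meets $\mathcal S$ with probability at most $e^{-cK}$. Outside this event $(M-u)|_T\succ0$. Therefore

$$\mathbb E_\Gamma D_+(M-u)\ge cQ/\sqrt m-CmQe^{-cK}\ge c'Q/\sqrt m.\tag{16}$$

**The weight.** By (13) and (15), $ru(z+t)/2=m(1+\beta)$, where $\beta\to0$ and $m\beta^2\sim3K/2$. Substituting $v=u(1+x)$ in (3) gives

$$\frac{m!\,h_m(a)}{u^m\varphi(z+t)}=m\int_{-1}^\infty(1+x)^{m-1}e^{-m(1+\beta)x-ru^2x^2/4}\,dx\ge e^{(3/4-o(1))K}.\tag{17}$$

For the inequality, restrict to $x\in[-\beta,-\beta+1/m]$ and use $ru^2=o(m)$.

Combining (14), (16) and (17), we get

$$h_m(a)\,\mathbb E_\Gamma D_+(a+L_0)\ge e^{(1/12-o(1))K}\varphi(z)\det L.$$

For fixed $L_0$, the map $z\mapsto a$ is convex, because $1/\operatorname{tr}M^{-1}$ is concave. On the rigidity event its derivative is $1-\sum_kx_k^2/m\sim\frac14$, so it is injective there. This event has $\mu_0$-mass $1-o(1)$. Changing variables in (12) gives $\mathbb E\mathcal N\ge e^{(1/12-o(1))K}$. The theorem follows because $\frac1{12}\cdot\frac8{27}>\frac1{50}$. ∎

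## Appendix E: Proof of Proposition 2

Suppose that $\mathrm{SDR}=\mathrm{FPCA}$, and let $P$ solve FPCA. By the minimax theorem, $P$ is a top-$r$ spectral projection of a convex combination of the active $C_i$. It therefore belongs to a critical pair with $L\succeq0$.

The proof of Theorem 1 shows that pairs with an inactive group, or with $a\le\sqrt d/2$, contribute probability $o(1)$. For the others, $m=n-1$. Let $p(a)=\det(a+L_0)$, with largest root $a_*$. By (5), (3) and Lemma 5, their expected number is at most

$$\kappa\,\mathbb E\int_{a_*}^\infty\varphi(z)\Big[\int_{a_*}^z\frac{(z-a)^{m-1}}{(m-1)!}\,p^{(m)}(a)\,da\Big]dz.$$

The bracket is the Taylor remainder of $p$ at $a_*$, consisting of the terms of degree at least $m$. All Taylor coefficients there are nonnegative, so the bracket is at most $(z-a_*)p'(z)/m$. Integration by parts and (4) now bound the expected number by

$$\frac r{2m}\int z\,(z-a_*)\,d\mu_0=\frac1{2m}\,\mathbb E\Big[(\lambda_r-\lambda_{r+1})\sum_{i\le r}\lambda_i\Big].$$

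By rigidity, this is at most $Cd^\eta r\sqrt d\,\delta/m=Cd^\eta\sqrt{n_*}/m$. Taking $\eta=\varepsilon/2$ completes the proof. ∎

## Appendix F: Proof of Corollary 1

We use a crude form of the comparison between Wishart and GOE matrices; see [18] for the sharp one. The matrix $S=X_iX_i^T$ has density proportional to $(\det S)^{(b-d-1)/2}e^{-\operatorname{tr}S/2}$. Put $C=(S-bI)/\sqrt b$. On $\{\|C\|\le3\sqrt d\}$, Taylor expansion shows that the logarithm of the density of $C$ is

$$\text{const}-\tfrac14\operatorname{tr}C^2+O(d^{5/2}/\sqrt b).$$

This event has probability at least $1-2e^{-cd}$ under both the Wishart and the GOE law. For $n\le d^2$ independent groups, the total variation distance is therefore $O(nd^{5/2}/\sqrt b+ne^{-cd})=o(1)$. The corollary follows from Theorem 1 and Propositions 1 and 2. ∎
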